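# The Noise Cost of Orientation Selectivity in Networks without Feature-Specific Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random inhibition-dominated networks can turn weakly tuned input into orientation selective output. We ask how far this can be improved by any network whose wiring is independent of the preferred orientations of its inputs. The inputs are independent Poisson trains with cosine tuning and independent, uniform preferred orientations. All indices are weighted population averages. We prove that the signal-to-noise ratio of tuning can grow by at most an explicit factor, which tends to $3/2$ for weak input tuning. For small circular variance $c$, and scatter at most $d$ between input and output preferred orientations, the least possible relative variance of the spike count has order
$$c^{-3/2}+c^{-1/2}(c+d^2)^{-2}.$$
Scatter therefore lowers the cost of sharp tuning from $c^{-5/2}$ to $c^{-3/2}$. We find both leading constants, and show that the unrestricted optimum is reached asymptotically if and only if $d/c^{1/4}\to\infty$. The optima can be approached, with arbitrarily accurate contrast invariance, by integrate-and-fire circuits with auxiliary neurons, designed weights and slow synapses.

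## 1 Introduction

Orientation tuning in the visual cortex [1] is a standard test case for theories of cortical computation. In mice it is present at eye opening, before connections between similarly tuned neurons become over-represented [2]. Balanced networks with random wiring offer an explanation: inhibition cancels the untuned part of the input and exposes its weak modulation [3, 4].

Sadeh, Cardanobile and Rotter [5] analyzed this process in a spiking network where each neuron has its own weakly tuned Poisson input. The orientation selectivity index (OSI) rose from $0.05$ to about $0.42$, which they interpreted as a gain in signal-to-noise ratio. They also identified two costs. Recurrent mixing moves the preferred orientation (PO) of a neuron away from that of its input, and strong recurrence improves contrast invariance while reducing selectivity. Later work extended the theory to distributions of selectivity [6] and to layered networks [7].

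These studies describe particular networks. They leave open how much better another network could do with the same inputs, and which of the costs are unavoidable. Selectivity alone has no useful limit, since a threshold can make a tuning curve arbitrarily narrow. The question is how much trial-to-trial variability must come with it.

Here we study this question for all networks that are wired without knowledge of the input POs. We first find the exact optimum for moderate selectivity, and for any selectivity when POs are preserved. We then show that very sharp tuning is cheaper when POs scatter, and determine how much scatter is needed. The lower bounds hold for every network size and stimulus duration, without a mean-field approximation.

## 2 Results

### 2.1 Selectivity, scatter and noise

As in [5], a stimulus of orientation $\theta$ drives independent Poisson channels with rates
$$s_j=s_B(1+mx_j),\qquad x_j=\cos\varphi_j,\qquad \varphi_j=2(\theta-\theta_j^*).$$
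Here $0<m<1$ is fixed, $s_B$ encodes contrast, and the input POs $\theta_j^*$ are independent and uniform. We call a network *feature-blind* if it depends on the stimulus and the POs only through the input spikes of the current trial (see Methods). The network of [5] is an example. We label the own channel of a recorded neuron by $j=1$.

For a trial of duration $T$, let $Tr(\theta)$ and $Tv(\theta)$ be the mean and variance of the neuron's spike count. Let $r_B$ and $r_M$ be the baseline and the modulation (F2) amplitude of $r$, so that $\mathrm{OSI}=r_M/(2r_B)$. We write $\mathbb E$ for the average over stimuli, POs, wiring and recorded neurons, and put $\bar r=\mathbb Er$ and $\bar v=\mathbb Ev$. Our indices are
$$S=\frac{\mathbb E[r_B\,\mathrm{OSI}]}{\bar r},\qquad R=\frac{\mathbb E[r_M\cos 2(\theta_{\rm out}-\theta_1^*)]}{\mathbb E\,r_M},\qquad \Delta=\sqrt{2(1-R)},\qquad \nu=m^2s_B\frac{\bar v}{\bar r^2},$$
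where $\theta_{\rm out}$ is the output PO.

Thus $S$ is the rate-weighted mean OSI and $1-S$ is the mean circular variance. The *scatter* $\Delta$ is a modulation-weighted analogue of the Scatter Degree Index of [5]. The *noise cost* $\nu$ is the population Fano factor $\bar v/\bar r$ multiplied by $m^2s_B/\bar r$, so it is unchanged by rescaling the count.

The best achievable cost is
$$\nu^*(c,d)=\lim_{\varepsilon\downarrow0}\ \inf\{\nu:\ 1-S\le c+\varepsilon,\ \Delta\le d+\varepsilon\},$$
where the infimum runs over all feature-blind networks and all $T$.

### 2.2 Limits of tuning amplification

Let $\langle\cdot\rangle$ denote the average over the circle, and put $q=\sqrt{1-m^2}$. The Fisher information of one channel is proportional to $I(\varphi)=\sin^2\varphi/(1+m\cos\varphi)$. We need the constants
$$\kappa=\max I=\frac2{1+q},\qquad B=\langle I\sin^2\rangle=\frac{1+2q}{2(1+q)^2},\qquad S_m=\frac{\pi B}{\int_0^\pi \varphi\, I(\varphi)\sin\varphi\,d\varphi}.$$
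For $0<a\le\pi$, write $\operatorname{sinc}a=(\sin a)/a$. Let $h_a(\varphi)=\sin\varphi-\varphi\operatorname{sinc}a$ on $[-a,a]$, and let $h_a=0$ on the rest of the circle. For a weight $U$, define
$$\Lambda_U(S)=\sup_{0<a\le\pi}\frac{(S-\operatorname{sinc}a)_+^2}{\langle Uh_a^2\rangle}.$$

**Theorem 1.**

**(a)** *Every feature-blind network satisfies*
$$\mathbb E\,r_M^2/\bar v\le 4B\,m^2s_B .$$
*The constant is sharp. For $0<S\le S_m$ and every $d\ge0$, we have $\nu^*(1-S,d)=S^2/B$.*

**(b)** *For $S_m\le S<1$, we have $\nu^*(1-S,0)=\Lambda_I(S)$. As $c\to0$,*
$$\nu^*(c,0)\sim A_0\,c^{-5/2},\qquad A_0=\frac{70\pi}{9}\Big(\frac5{54}\Big)^{5/2}(1+m).$$

**(c)** *Suppose that, in a feature-blind network, the mean rate of each recorded neuron is a function of one linear combination of the input rates. Then $\nu\ge\frac{1-m}{1+m}\Lambda_I(S)$, whatever the scatter.*

An input channel has $r_M^2/\bar v=m^2s_B$. Part (a) therefore limits the gain in signal-to-noise ratio to $4B$. As $m\to0$, we have $4B\to3/2$ and $S_m\to9/16$.

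For $m=0.1$, the value used in [5], $4B\approx1.5025$ and $S_m\approx0.55$. A selectivity of $0.42$ then has optimal cost $\nu\approx0.47$. At $s_B=16$ kHz, a population with this selectivity, a rate of 10 Hz and Fano factor one has about 34 times the necessary count variance.

Part (c) covers both approximations used in [5], namely untuned recurrent input ("perfect balance") and linear mixing of tuning vectors. It also allows an arbitrary transfer function after the mixing.

### 2.3 Scatter lowers the cost of sharp tuning

Our main result shows that other networks can beat the exponent $5/2$, but only by changing preferred orientations.

**Theorem 2.** *For all sufficiently small $c>0$ and all $0\le d\le2$,*
$$\nu^*(c,d)\asymp c^{-3/2}+\frac{1}{\sqrt c\,(c+d^2)^2},$$
*with constants depending only on $m$. Moreover, if $c\to0$ and $d=d(c)$, then*
$$\nu^*(c,d)\ge(A_1+o(1))\,c^{-3/2},\qquad A_1=\frac{60\pi}{14^{5/2}\kappa},$$
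*and $\nu^*(c,d)\sim A_1c^{-3/2}$ if and only if $d/c^{1/4}\to\infty$.*

The advantage appears at finite selectivity. For $m=0.1$ and $S=0.98$, preserving the POs requires $\nu>1000$, whereas an explicit function of two channels gives $\nu<420$ (Sect. 5.7).

### 2.4 A vernier mechanism

The intuition behind Theorem 2 is as follows. A neuron's own input is flat at its PO. Using it to locate the stimulus within a width $w\asymp\sqrt c$ requires a squared gain of order $w^{-4}$. A channel on the flank of its tuning curve needs only $w^{-2}$, but its PO is unrelated to that of the neuron.

The two channels can work together like the scales of a vernier. Consider the response
$$F\propto\big(x_1-1+b\,P(\varphi_2)\big)_+ ,\tag{1}$$
where $b\asymp d^2$ and $P$ is a comb of teeth with width of order $w$ and spacing of order $d$. The own channel opens a window around the input PO, and a weak ripple in the inhibition selects one narrow tooth inside it.

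The squared gains are now $d^{-4}$ and $w^{-2}$. Both are multiplied by $w^{-1}$, because the spikes are concentrated on a fraction of order $w$ of the stimuli. The window becomes free of cost when $d\gg\sqrt w$.

### 2.5 Contrast invariant spiking circuits

**Theorem 3.** *Fix $0<c<1$, $d\ge0$, $\varepsilon>0$ and a compact range of positive $s_B$. There are a trial duration and one finite feature-blind network of leaky integrate-and-fire (LIF) neurons such that, throughout this range, its recorded neurons satisfy*
$$1-S\le c+\varepsilon,\qquad \Delta\le d+\varepsilon,\qquad \nu\le\nu^*(c,d)+\varepsilon ,$$
*and their normalized tuning curves $r/\bar r$ vary by at most $\varepsilon$ with $s_B$. The neurons have the membrane parameters and refractory period of [5] and obey Dale's principle. The network uses a layer of unrecorded auxiliary neurons, designed weights, and $\alpha$-synapses with a sufficiently long time constant.*

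## 3 Discussion

### 3.1 Regimes of optimal tuning

Up to selectivity $S_m$, a neuron needs only its own channel and an untuned estimate of the baseline. In this regime, mixing in other tuned inputs cannot lower the noise cost.

For very sharp tuning there are three regimes. The cost has order $c^{-5/2}$ while the scatter is below the tuning width, order $c^{-1/2}d^{-4}$ for $c^{1/2}\le d\le c^{1/4}$, and order $c^{-3/2}$ beyond. An optimal network must therefore shift POs by many tuning widths, although the shifts may still tend to zero.

The two costs reported in [5] thus have different status. Scatter is necessary for optimal sharp tuning. The conflict between selectivity and contrast invariance can be removed by changing the circuit.

### 3.2 Comparison with other models

The closest work is [5, 6], from which we take the input model and the measures of tuning. Those studies and [3, 4, 7] calculate tuning for specified network ensembles, and mean-field theory can also predict Fano factors [8]. We know of no earlier bound that links selectivity, scatter and variability over all feature-blind networks.

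Pouget et al. [9] and Seriès et al. [10] showed that sharpening cannot create population information and may destroy it. The resulting data-processing bound grows with the number of channels, and allows a single neuron to collect the information of all of them. Our bounds do not depend on that number. Feature-blindness is essential for this, since pooling $K$ identically tuned channels would divide the cost by $K$.

Several ingredients are classical. We use the Cramér–Rao inequality and the Hoeffding–Efron–Stein decomposition [11]. The value of tuning flanks is well known [12], and coarse and fine scales are combined in nested grid codes [13]. The tooth shape in Sect. 5.6 is the biweight density, whose extremal property appears in Terrell's maximal smoothing principle [14]. Theorem 3 adapts ridge-function approximation [15] and averaging over slow synapses [16].

### 3.3 Future studies

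Theorem 3 shows that the bounds are sharp for LIF networks. It does not show that random networks with fast synapses come close to them. We have also not determined the leading constant at intermediate scatter, or the selectivity at which scatter first helps. For $m=0.1$ the latter lies between $0.55$ and $0.98$.

## 4 Methods

### 4.1 Networks and stimuli

There are finitely many channels, with counting processes $X_1,\dots,X_N$, and each may contact any neuron. Every stimulus is presented in a separate trial $[0,T]$. The wiring, initial state, internal noise and choice of recorded neuron are independent of the stimulus, the POs and the input spikes. The dynamics are otherwise arbitrary.

The count $Y$ is taken over a fixed subinterval of the trial, so onset transients may be discarded. We assume that $Y$ has finite variance at all positive input rates, and that $0<\bar r<\infty$. The quantities $r$ and $v$ are conditional on the wiring, the recorded neuron and the input rates. Stimulus averages run over all orientations.

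### 4.2 Response functions

The normalized rate $F=r/\bar r$ is a nonnegative function of $x\in[-1,1]^N$ with $\mathbb EF=1$. This function may be random, but it is independent of the $\varphi_j$. We also regard it as a function of the angles $\varphi_j\in(-\pi,\pi]$, even in each, and write $\partial_j=\partial/\partial\varphi_j$. Its *energy* is
$$\mathcal E(F)=\mathbb E\sum_j(1+mx_j)\Big(\frac{\partial F}{\partial x_j}\Big)^2=\mathbb E\sum_j\frac{(\partial_jF)^2}{I(\varphi_j)}.$$

A change of stimulus adds the same number $t$ to every $\varphi_j$. The derivative in this direction is $\dot F=\sum_j\partial_jF$. Averaging over $t$ defines the tuning vector $z=\langle Fe^{i\varphi_1}\rangle$, with $|z|=r_M/(2\bar r)$.

Let $\psi=\varphi_1-\arg z\in(-\pi,\pi]$ be the doubled angle from the output PO. If $z=0$, any phase that is independent of the stimulus may be used. Since $\psi$ shifts with $t$, it is uniformly distributed, and
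$$S=\mathbb E|z|=\mathbb E[F\cos\psi],\qquad SR=\mathbb E[F\cos\varphi_1].\tag2$$
These formulas define $S$ and $\Delta$ for any response function.

The values of $\kappa$ and $B$ follow from $m^2I=2-u-q^2/u$, where $u=1+m\cos\varphi$, and from $\langle1/u\rangle=1/q$.

## 5 Theoretical analysis

### 5.1 From count variance to energy

**Lemma 1.** *Every feature-blind network has $\nu\ge\mathcal E(F)$.*

*Proof.* Given the counts $X_j(T)$, the law of the input spike times does not depend on the rates. Hence $Tr(s)$ is $e^{-T\sum_j s_j}$ times an everywhere convergent power series. Differentiation gives
$$T\,\partial r/\partial s_j=\operatorname{Cov}(Y,X_j(T))/s_j.$$
The $X_j(T)$ are uncorrelated with variances $s_jT$, so Bessel's inequality gives $v\ge\sum_js_j(\partial r/\partial s_j)^2$. Substitute $s_j=s_B(1+mx_j)$ and average. ∎

The converse is proved in Sect. 5.8.

**Lemma 2.** *Let $F$ be a Lipschitz response function with $S>0$, or a random choice among finitely many Lipschitz functions with $\mathbb EF=1$ and $S>0$. LIF networks of the kind described in Theorem 3 approximate the triple $(S,\Delta,\mathcal E(F))$ by their own $(S,\Delta,\nu)$ arbitrarily well. They do so uniformly over any compact range of positive $s_B$, with arbitrarily small dependence of $r/\bar r$ on $s_B$.*

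It therefore suffices to bound energies and to construct Lipschitz functions. The functions $\Lambda_U$ are nondecreasing and lower semicontinuous, so our lower bounds survive the limit in the definition of $\nu^*$.

### 5.2 The bound on modulation

Fix the wiring and the recorded neuron. Write $F=\sum_AF_A$, where $F_A$ collects the Fourier modes $e^{i\alpha\cdot\varphi}$ whose index $\alpha$ has support $A$. The vector $z(F)e^{-i\varphi_1}$ is the projection of $F$ onto the modes with $\sum_j\alpha_j=-1$. Consequently
$$\mathbb E|z(F)|^2=\sum_A\mathbb E|z(F_A)|^2 .$$

Also $\mathcal E(F)=\sum_A\mathcal E(F_A)$. Indeed, two distinct sets containing $j$ differ in some other coordinate, and integration over that coordinate removes the cross term.

The constant component has $z=0$. If $A=\{j\}$, integration by parts and Cauchy–Schwarz give
$$|z(F_A)|^2=\langle F_A'\sin\rangle^2\le B\,\mathcal E(F_A).$$
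If $|A|\ge2$, every mode has $\sum_j\alpha_j^2\ge2$. Since $F_A$ is real, the modes with index sums $1$ and $-1$ carry equal power. Hence
$$\mathbb E|z(F_A)|^2\le\tfrac12\mathbb EF_A^2\le\tfrac14\sum_j\mathbb E(\partial_jF_A)^2\le\tfrac\kappa4\,\mathcal E(F_A)\le B\,\mathcal E(F_A).$$
Summing over $A$ and averaging over wiring and neurons yields
$$S^2\le\mathbb E|z|^2\le B\nu.$$
This proves the inequality and the lower bound in Theorem 1(a).

### 5.3 Lower bounds for sharp tuning

The function $h_a$ is periodic and Lipschitz. Since $\cos a\le\operatorname{sinc}a$, we have $h_a'\ge\cos-\operatorname{sinc}a$ almost everywhere, with equality on $(-a,a)$. Using $F\ge0$ and Eq. (2),
$$SR-\operatorname{sinc}a\le\mathbb E[Fh_a'(\varphi_1)]=-\mathbb E[h_a(\varphi_1)\partial_1F]\le\sqrt{\mathcal E(F)\langle Ih_a^2\rangle}.\tag3$$
Thus $\nu\ge\Lambda_I(SR)$, which is the lower bound in Theorem 1(b).

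Integrating by parts along the stimulus instead gives
$$S-\operatorname{sinc}a\le-\mathbb E[\dot Fh_a(\psi)].\tag4$$
For $j\ne k$, the product $\partial_jF\,\partial_kF$ is odd in $\varphi_j$ and has mean zero. Cauchy–Schwarz in Eq. (4) therefore yields
$$\Lambda_\kappa(S)\le\frac{\mathbb E\dot F^2}\kappa=\frac1\kappa\sum_j\mathbb E(\partial_jF)^2\le\mathcal E(F).\tag5$$

As $a\to0$, we have $h_a(\varphi)=(1+O(a^2))\,\varphi(a^2-\varphi^2)/6$ on $[-a,a]$. Hence
$$\langle h_a^2\rangle\sim\frac{2a^7}{945\pi},\qquad\langle Ih_a^2\rangle\sim\frac{2a^9}{2835\pi(1+m)}.\tag6$$
The choice $a^2=14c$ gives $\Lambda_\kappa(1-c)\ge(A_1+o(1))c^{-3/2}$.

For Theorem 1(c), write $F=g(Z)$ with $Z=\sum_jw_jx_j$ and $\sum_jw_j^2=1$. As a function of the stimulus, $Z$ is a cosine with amplitude $\rho=|\sum_jw_je^{i\varphi_j}|$, and $\mathbb E\rho^2=1$. By symmetry the output PO lies at its maximum or minimum. When $z=0$ we choose the phase so that this holds. Thus $|\dot F|=|g'(Z)|\,\rho\,|\sin\psi|$, and Eq. (4) gives
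$$(S-\operatorname{sinc}a)_+^2\le\mathbb E[g'(Z)^2]\,\langle h_a^2\sin^2\rangle\le\frac{1+m}{1-m}\,\mathcal E(F)\langle Ih_a^2\rangle .$$
This proves part (c).

### 5.4 The additional cost of small scatter

Suppose $1-S\le c$ and $\Delta\le d$. Put $w=5\sqrt c$ and $\delta=5\sqrt{c+d^2}$, and assume $\delta<1/4$.

On $[-\pi,\pi]$ we have $u^2\le5(1-\cos u)$. Also $1-SR\le c+d^2$. By Eq. (2) and Markov's inequality, each of the sets $\{|\psi|>w\}$ and $\{|\varphi_1|>\delta\}$ carries at most $1/5$ of the mass of $F$. Hence the set $H=\{|\psi|\le w,\ |\varphi_1|\le\delta\}$ satisfies
$$\mathbb E[F\mathbf 1_H]\ge3/5 .$$

Hold everything except $\varphi_1$ fixed, and define
$$F_0=\frac1{2\delta}\int_0^{2\delta}F\,d\varphi_1,\qquad F_1=\int_0^{2\delta}|\partial_1F|\,d\varphi_1 .$$
Then $F\le F_0+F_1$ on $|\varphi_1|\le\delta$. Moreover,
$$\mathbb E[F_0\mathbf 1_{|\varphi_1|\le\delta}]=\tfrac12\mathbb E[F\mathbf 1_{|\varphi_1|\le2\delta}]\le\tfrac12 .$$
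It follows that $\mathbb E[F_1\mathbf 1_H]\ge1/10$.

Let $D=\mathbb E[\mathbf 1_{|\varphi_1|\le2\delta}(\partial_1F)^2/I(\varphi_1)]$. Since $I(\varphi)\le\varphi^2$ on this interval, Cauchy–Schwarz gives $\mathbb EF_1^2\le\pi D(2\delta)^3/3$. The angle $\psi$ is uniform, and $F_1$ does not depend on $\varphi_1$. A second application of Cauchy–Schwarz gives
$$\frac1{100}\le\mathbb P(|\psi|\le w)\;\mathbb E[F_1^2\mathbf 1_{|\varphi_1|\le\delta}]=\frac w\pi\,\frac\delta\pi\,\mathbb EF_1^2\le w\delta^4D .$$

On $|\varphi_1|\le2\delta$ we have $I/\kappa\le1/4$. The last inequality in Eq. (5) therefore has slack at least $3D/4$, and
$$\mathcal E(F)\ge\Lambda_\kappa(1-c)+\frac3{400\,w\delta^4}.\tag7$$

This proves the order lower bound in Theorem 2 when $\delta<1/4$. When $\delta\ge1/4$, the second term in the theorem is $O(c^{-1/2})$, and Eq. (5) suffices.

If $d/c^{1/4}$ stays bounded along a subsequence, the last term in Eq. (7) is at least a positive multiple of $c^{-3/2}$ along it. This proves the "only if" assertion.

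### 5.5 Optimal responses without scatter

Define
$$F_a\propto\mathbf 1_{|\varphi_1|\le a}\int_{|\varphi_1|}^aI(u)h_a(u)\,du ,$$
normalized to mean one. This function is nonnegative, nonincreasing in $|\varphi_1|$ and Lipschitz in $x_1$. It has $R=1$, and both inequalities in Eq. (3) are equalities. Its selectivity $S(a)$ therefore satisfies
$$\mathcal E(F_a)=\frac{(S(a)-\operatorname{sinc}a)^2}{\langle Ih_a^2\rangle}\le\Lambda_I(S(a)).$$
The function $S(a)<1$ is continuous, equals $S_m$ at $a=\pi$, and tends to $1$ as $a\to0$. This proves $\nu^*(1-S,0)=\Lambda_I(S)$ on $[S_m,1)$.

For small $a$, the derivative $-F_a'$ is proportional to $\varphi^3(a^2-\varphi^2)(1+O(a^2))$. Integration by parts gives
$$1-S(a)\sim\frac{\frac16\int_0^a\varphi^6(a^2-\varphi^2)\,d\varphi}{\int_0^a\varphi^4(a^2-\varphi^2)\,d\varphi}=\frac{5a^2}{54}.$$
By Eq. (6), $\mathcal E(F_a)\sim70\pi(1+m)/(9a^5)$. This yields the constant $A_0$.

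Finally, for $0<\lambda\le1$, the function $1-\lambda+\lambda F_\pi$ has no scatter, $|z|=S=\lambda S_m$, and energy $S^2/B$. With Lemma 2, this completes the proof of Theorem 1. ∎

### 5.6 Vernier responses

We use two elementary facts. If every tuning curve is supported in an arc of length $2a$, then $1-S\le a^2/2$. If $F$ vanishes for $|\varphi_1|>\delta$, where $\delta<\pi/2$, then $\Delta\le\delta$. The functions $F$ below are normalized only at the end.

**The optimal order.** For $d<\sqrt c$, the upper bound in Theorem 2 follows from Theorem 1(b). For $d\ge\sqrt c$ and $c\le1/256$, put $a=\sqrt c$ and $\ell=\min(4d,1/4)$, so that $a\le\ell/4$. Let $F$ be the right side of Eq. (1), with
$$b=1-\cos(\ell/4),\qquad P(\varphi_2)=\sum_{k:\ k\ell\in[\pi/3,\,2\pi/3]}\Big(1-\frac{\big||\varphi_2|-k\ell\big|}a\Big)_+ .$$

For $F$ to be positive, we need $|\varphi_1|<\ell/4$ and $\varphi_2$ inside a tooth. The gaps between teeth have length at least $\ell/2$, so each tuning curve meets at most one tooth. Hence $1-S\le c$ and $\Delta\le d$.

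The event $\{F>0\}$ has probability $O(a)$. The event $\{1-x_1\le b/4,\ P\ge1/2\}$ has probability at least a constant times $a$, and $F\ge b/4$ on it. So $\mathbb EF\gtrsim ab$. The derivatives of $F$ in $x_1$ and $x_2$ are $O(1)$ and $O(b/a)$. Therefore
$$\mathcal E(F/\mathbb EF)\lesssim\frac{a(1+b^2/a^2)}{a^2b^2}\lesssim\frac1{a\ell^4}+\frac1{a^3},$$
which is the required order.

**The optimal constant.** Suppose $d/c^{1/4}\to\infty$, and fix $0<\varepsilon<1/10$. Let $\varphi^*\in(0,\pi)$ maximize $I$. Choose an open interval $\mathcal J$ centered at $\varphi^*$ on which $I>(1-\varepsilon)\kappa$.

Let $\Omega$ be the set of $y=(\varphi_2,\dots,\varphi_N)$ for which exactly one $|\varphi_j|$ is nearest to $\varphi^*$ and this value lies in $\mathcal J$. Call the value $\xi(y)$. The set $\Omega$ is a disjoint union of open sets, on each of which $\xi=\pm\varphi_j$ for a fixed index and sign.

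Fix $N$ so large that $\mathbb P(\Omega)>1-\varepsilon$. Choose a smooth function $\gamma$ of $(x_2,\dots,x_N)$ with values in $[0,1]$, compact support in $\Omega$, and $\mathbb E\gamma>1-2\varepsilon$. Constants in the remainder terms below may depend on these choices.

Put $a^2=14(1-\varepsilon)c$ and $\ell=\min(d,c^{1/8})$. Then $\ell\to0$ and $a/\ell^2\to0$. Define
$$p(u)=\frac{15}{16a}\Big(1-\frac{u^2}{a^2}\Big)_+^2,\qquad P(\xi)=\sum_{k\in\mathbb Z}p(\xi-k\ell).$$
We have $\int p=1$, $\int u^2p=a^2/7$ and $\int p'^2=15/(7a^3)$. Let $W(\varphi_1)$ equal $1$ for $|\varphi_1|\le(\frac12-2\varepsilon)\ell$, vanish for $|\varphi_1|\ge(\frac12-\varepsilon)\ell$, and be linear in between. Set
$$F=\gamma(y)\,W(\varphi_1)\,P(\xi(y)),$$
extended by zero outside $\Omega$. This function is Lipschitz in $x$, and $\Delta\le\ell/2\le d$.

Two stimuli at which a given neuron responds differ by less than $(1-2\varepsilon)\ell$ in doubled angle. For small $\ell$, the segment between them stays in $\Omega$, where $\xi$ moves at unit speed. For small $c$, the gaps between teeth exceed $(1-2\varepsilon)\ell$. Each tuning curve thus lies in a single tooth. If $u$ is the displacement from the center of that tooth, then $|z|\ge\langle F\cos u\rangle$, and
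$$1-S\le\frac{\mathbb E[Fu^2]}{2\,\mathbb EF}.$$

Under the measure $\gamma\,d\mathbb P$, the variable $\xi$ has a continuous, compactly supported density $\varrho$. By convergence of Riemann sums, $\ell\sum_k\varrho(k\ell+u)\to\mathbb E\gamma$ uniformly in $u$. Therefore
$$\mathbb EF\to\frac{(1-3\varepsilon)\,\mathbb E\gamma}{2\pi},\qquad 1-S\le(1+o(1))\frac{a^2}{14}\le c .$$

The gradient of $F$ has three terms.

- The derivative of $P$ has energy at most $(1+o(1))\dfrac{15}{7a^3}\cdot\dfrac1{2\pi(1-\varepsilon)\kappa}$.
- The derivative of $\gamma$ has energy $O(1/a)$, because $\xi$ has a bounded density on $\Omega$.
- The derivative of $W$ has energy $O(1/(a\ell^4))$. Indeed, $W'^2/I=O(\ell^{-4})$ on a set of probability $O(\ell)$, and $\mathbb E[\gamma^2P^2]=O(1/(a\ell))$.

The last two energies are $o(a^{-3})$. The triangle inequality now gives
$$\limsup_{c\to0}\,c^{3/2}\,\mathcal E(F/\mathbb EF)\le\frac{A_1}{(1-\varepsilon)^{5/2}(1-2\varepsilon)^2(1-3\varepsilon)^2}.$$
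Applying Lemma 2 and letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

### 5.7 An example at finite selectivity

Let $F=(1-x_1^2)^k(x_2)_+$ and $\omega_k=\langle\sin^{2k}\rangle=\binom{2k}k4^{-k}$. Before normalization, direct integration gives
$$\mathbb EF=\frac{\omega_k}\pi,\qquad\mathbb E|\operatorname{Im}z|=\frac{\omega_{k+1}}\pi,\qquad\mathcal E(F)=\frac{k^2\omega_{2k-2}}{4k-2}+\omega_{2k}\Big(\frac12+\frac m\pi\Big).$$
Hence $S\ge(2k+1)/(2k+2)$. For $k=24$ and $m=0.1$, we obtain $S\ge0.98$ and $\mathcal E(F/\mathbb EF)\approx415$.

For comparison, $0\le h_a(\varphi)\le\varphi(a^2-\varphi^2)/6$ on $[0,a]$, so $\langle Ih_a^2\rangle\le2a^9/(2835\pi)$ for $a\le\pi/2$. The choice $a=0.47$ gives $\Lambda_I(0.98)>1000$.

### 5.8 Realization by spiking neurons

We now prove Lemma 2. A neuron obeys $\tau\dot V=-V+\mu(t)$ and starts at $V=0$. At $V_{\rm th}=20$ mV it spikes, and it is then held at $0$ for a time $t_{\rm ref}$. We use $\tau=20$ ms and $t_{\rm ref}=2$ ms. For constant $\mu>V_{\rm th}$, its rate is
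$$f(\mu)=\big[t_{\rm ref}-\tau\log(1-V_{\rm th}/\mu)\big]^{-1}.$$
This is a smooth increasing bijection onto $(0,1/t_{\rm ref})$, with $f'>0$. The input $\mu$ is a weighted sum of spike trains filtered by $K(t)=t\,e^{-t/M}/M^2$, $t\ge0$. A fixed transmission delay does not affect the argument.

**Step 1: a contrast invariant target.** Extend $F$ to $\mathbb R^N$ by clipping its arguments, mollify it, and add a small constant. The gradients converge boundedly almost everywhere, so $S$, $\Delta$ and $\mathcal E$ change arbitrarily little. We may thus assume that $F$ is smooth, positive and bounded, with bounded gradient.

Let $\hat s$ be the mean rate of $n$ further channels, and put
$$G(s)=\eta\,\hat s\,F\Big(\frac{s_1/\hat s-1}m,\dots,\frac{s_N/\hat s-1}m\Big).$$
This function is homogeneous of degree one, so its normalized tuning curves do not depend on $s_B$. As $n\to\infty$, we have $\hat s/s_B\to1$ in probability, and the new channels contribute $O(1/n)$ to the energy. The three indices of $G/\mathbb EG$ therefore converge to those of $F$.

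Fix a large $n$ and a compact box $Q\subset(0,\infty)^{N+n}$ containing all rate vectors that occur. Choose $\eta>0$ so that $G<1/t_{\rm ref}$ on $Q$.

**Step 2: the weights.** Consider the functions $f(w\cdot s)$ for which $w$ has positive entries and $w\cdot s>V_{\rm th}$ on $Q$. We claim that their span is dense in $C^1(Q)$.

The function $u\mapsto f(V_{\rm th}/u)$ extends meromorphically to the unit disc, with a single simple pole at $1-e^{t_{\rm ref}/\tau}$. Its Taylor coefficients are therefore nonzero from some index $k_0\ge1$ on.

Suppose a continuous linear functional annihilates the span. Expanding $f(\lambda w\cdot s)$ in $1/\lambda$ shows that it annihilates $(w\cdot s)^{-k}$ for all positive $w$ and all $k\ge k_0$. Differentiating at $w=(1,\dots,1)$ shows that it annihilates $\sigma^{-k}(s/\sigma)^\alpha$ for every multi-index $\alpha$, where $\sigma=\sum_js_j$.

These functions span $\sigma^{-k_0}$ times the polynomials in $1/\sigma$ and $s/\sigma$. After one redundant entry is dropped, these variables are smooth coordinates near $Q$. The polynomials are thus dense in $C^1(Q)$, and the functional vanishes. The Hahn–Banach theorem proves the claim.

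Fix any weight $J>0$ for the own channel, and apply the claim to $f^{-1}(G)-Js_1$. We obtain a function
$$\tilde G(s)=f\Big(Js_1+\sum_la_lf(w_l\cdot s)\Big)$$
arbitrarily close to $G$ in $C^1(Q)$. Auxiliary neuron $l$ receives the channels with weights $w_l$, and contacts the recorded neuron with weight $a_l$. It is excitatory or inhibitory according to the sign of $a_l$. All stationary inputs are uniformly above threshold on $Q$.

**Step 3: spike counts.** Suppose that $\mu$ stays in a compact interval above threshold during $[t_1,t_2]$, and that $V(t_1)$ is bounded below. Then
$$\Big|\#\{\text{spikes in }(t_1,t_2]\}-\int_{t_1}^{t_2}f(\mu)\,dt\Big|\le C\Big(1+\int_{t_1}^{t_2}|\dot\mu|\,dt\Big).\tag8$$
To see this, compare with constant inputs. The reciprocal length of a complete interspike interval lies between the extreme values of $f(\mu)$ on it. The integral of $f(\mu)$ over that interval therefore differs from $1$ by at most a constant times the oscillation of $\mu$. The two incomplete intervals have bounded length.

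Let $M\to\infty$ with the weights fixed. Put $T=M^{1.2}$ and $t_0=M^{1.1}$, and count spikes in $[2t_0,T]$. All estimates below are uniform for $s\in Q$.

By the exponential maximal inequality, outside an event of probability $O(e^{-M^{0.1}/C})$,
$$\max_j\,\sup_{t\le T}|X_j(t)-s_jt|\le M^{0.65}.$$
Assume this bound, and let $\zeta_j=K*(dX_j-s_j\,dt)$. We have $\|K'\|_1=O(M^{-1})$, and $K'$ has total variation $O(M^{-2})$. Hence $\zeta_j=O(M^{-0.35})$ and $\dot\zeta_j=O(M^{-1.35})$.

After time $t_0$, the filtered channels equal $s+\zeta$ up to errors smaller than every power of $M$. For each auxiliary neuron, Eq. (8) then has error $O(1)$ on every subinterval of $[t_0,T]$. Filtering reduces this error to $O(1/M)$. By Taylor expansion, the filtered output of neuron $l$ on $[2t_0,T]$ is
$$f(w_l\cdot s)+f'(w_l\cdot s)\;w_l\cdot(K*\zeta)+O(M^{-0.7}).$$

Because of refractoriness, these filtered outputs are bounded at all times and have derivatives $O(1/M)$. The potential of the recorded neuron is therefore bounded below, and Eq. (8) applies to it on $[2t_0,T]$ with error $O(T/M)$. A second Taylor expansion gives
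$$Y=(T-2t_0)\,\tilde G(s)+\sum_j\int_0^Tg_j(t)\,(dX_j-s_j\,dt)+O(M^{0.5}).$$
The $g_j$ are deterministic and bounded. Since $K$ and $K*K$ have integral one, $g_j\to\partial\tilde G/\partial s_j$ uniformly on $[2t_0,T-t_0]$.

The remainder is $o(\sqrt T)$. The exceptional event is negligible in $L^2$, because $Y\le1+T/t_{\rm ref}$ and the Poisson integrals have polynomially bounded fourth moments. Therefore, uniformly on $Q$,
$$r\to\tilde G(s),\qquad v\to\sum_js_j\Big(\frac{\partial\tilde G}{\partial s_j}\Big)^2 .$$
This proves Lemma 2 for one function. For a finite random choice, build one circuit for each function, with common $\eta$ and $M$, and choose the recorded neuron with the given probabilities. ∎

**Proof of Theorem 3.** Take a feature-blind network that nearly attains $\nu^*(c,d)$. For each wiring and recorded neuron, its response function is smooth on the cube, hence Lipschitz. The four numbers $\mathbb EF$, $S$, $SR$ and $\mathcal E(F)$ are averages over these choices. By Carathéodory's theorem, a mixture of at most five such functions reproduces all four. Lemma 1 bounds the energy of this mixture by the original cost, and Lemma 2 realizes it over the whole range of contrasts. The same argument shows that $\nu^*$ does not depend on $s_B$. ∎

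## References

1. Hubel DH, Wiesel TN (1962) Receptive fields, binocular interaction and functional architecture in the cat's visual cortex. J Physiol 160: 106–154.
2. Ko H, Cossell L, Baragli C, et al. (2013) The emergence of functional microcircuits in visual cortex. Nature 496: 96–100.
3. Hansel D, van Vreeswijk C (2012) The mechanism of orientation selectivity in primary visual cortex without a functional map. J Neurosci 32: 4049–4064.
4. Pehlevan C, Sompolinsky H (2014) Selectivity and sparseness in randomly connected balanced networks. PLoS ONE 9: e89992.
5. Sadeh S, Cardanobile S, Rotter S (2014) Mean-field analysis of orientation selectivity in inhibition-dominated networks of spiking neurons. SpringerPlus 3: 148. arXiv:1401.4668.
6. Sadeh S, Rotter S (2014) Distribution of orientation selectivity in recurrent networks of spiking neurons with different random topologies. arXiv:1406.0139.
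7. Merkt B, Schüßler F, Rotter S (2019) Propagation of orientation selectivity in a spiking network model of layered primary visual cortex. PLoS Comput Biol 15: e1007080.
8. Lerchner A, Sterner G, Hertz J, Ahmadi M (2006) Mean field theory for a balanced hypercolumn model of orientation selectivity in primary visual cortex. Network 17: 131–150.
9. Pouget A, Deneve S, Ducom JC, Latham PE (1999) Narrow versus wide tuning curves: what's best for a population code? Neural Comput 11: 85–90.
10. Seriès P, Latham PE, Pouget A (2004) Tuning curve sharpening for orientation selectivity: coding efficiency and the impact of correlations. Nat Neurosci 7: 1129–1135.
11. Efron B, Stein C (1981) The jackknife estimate of variance. Ann Stat 9: 586–596.
12. Seung HS, Sompolinsky H (1993) Simple models for reading neuronal population codes. Proc Natl Acad Sci USA 90: 10749–10753.
13. Mathis A, Herz AVM, Stemmler MB (2012) Resolution of nested neuronal representations can be exponential in the number of neurons. Phys Rev Lett 109: 018103.
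14. Terrell GR (1990) The maximal smoothing principle in density estimation. J Am Stat Assoc 85: 470–477.
15. Pinkus A (1999) Approximation theory of the MLP model in neural networks. Acta Numerica 8: 143–195.
16. Ermentrout B (1994) Reduction of conductance-based models with slow synapses to neural nets. Neural Comput 6: 679–695.
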